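\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\str}[1]{\langle #1\rangle}

\title[The phase diagram of optimal growth]{The Phase Diagram of Optimal Growth in a Reduced Control Model for Metastable Kawasaki Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this paper, we solve the auxiliary Markov decision process that Baldassarri and de Jongh introduced for the controlled growth of one rectangular cluster under Kawasaki dynamics on an $L\times L$ torus. They studied two reward functions, based on time and on energy. For $L\geq 6$ and every discount factor, we determine the value function and all optimal actions for arbitrary side costs, corner costs and target rewards, provided that the full box carries the highest reward. The solution holds for a five--parameter family of kernels containing theirs. For their kernel, we find the exact range of rewards on which their time--optimal actions remain the optimal ones. We also correct their characterization for the energy reward, which holds only at the discount factor $7/19$. Below this value an optimally controlled square seed grows through squares and quasi--squares, while above it the cluster elongates. Without discounting, we compute the exact trade--off between expected time and expected energy for the $2\times2$ seed.
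\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background and motivation}

A supersaturated lattice gas at low temperature condenses only after an exponentially long wait. For Kawasaki dynamics in two dimensions this transition is well understood. A droplet passes through squares and quasi--squares until it becomes critical \cite{dHOS}, and the mean time that this takes is known up to a factor $1+o(1)$ \cite{BdHN}. The general theory is presented in \cite{BdH,OV}.

A more recent question is how an external controller should intervene to bring about such a transition. De Jongh, Boucherie and van Lieshout \cite{JBL} posed it as a Markov decision process (MDP) for the Ising model with spin--flip dynamics. They reduced the state space to rectangles and found the optimal policies when only arrival at the target is rewarded. These policies change at the discount factor $15/17$. De Jongh, Spitoni and Cirillo \cite{JSC} treated two seeds with the same reward, and named control costs among the possible extensions.

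The work closest to ours is that of Baldassarri and de Jongh \cite{BdJ}, who constructed an \emph{auxiliary MDP} on rectangles for Kawasaki dynamics. The controller pulls one particle out of the cluster, either from the interior of a side or from a corner. A side action is more likely to produce a new row, and a corner action costs less energy. Their main results concern two rewards. If only the full box is rewarded, the optimal actions are the side actions \cite[Theorem 2.2]{BdJ}. If each action is charged its energy, \cite[Theorem 2.3]{BdJ} asserts that a certain set of corner actions is the optimal one for every discount factor. This leaves open what happens when time and energy both matter. We know of no further results on this MDP.

\subsection{Main contributions}

All our results concern the auxiliary MDP on a torus of side $L\geq6$. We take its transition structure as the definition of the model, and do not revisit its derivation from the particle system.

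Our main result, Theorem \ref{thm:main}, gives the value function and the exact set of optimal actions in every state. It covers all discount factors, and all side costs, corner costs and target rewards for which the full box carries the highest reward. The five probabilities in the kernel are also free, as long as side actions succeed more often than corner actions. For the kernel of \cite{BdJ} we make the phase boundaries explicit (Theorem \ref{thm:thresholds}) and obtain the following.
\begin{itemize}
\item \emph{Time.} We find exactly the rewards in this family for which the conclusion of \cite[Theorem 2.2]{BdJ} holds (Theorem \ref{thm:sharp}). We also show that side actions minimize the filling time in the stochastic order (Theorem \ref{thm:undisc}).
\item \emph{Energy.} The characterization in \cite[Theorem 2.3]{BdJ} holds if and only if the discount factor is $7/19$, and we give the correct one in all other cases (Theorem \ref{thm:sharp}). The qualitative conclusion of \cite{BdJ} is confirmed: corner actions are used whenever the cluster has corners. The direction of growth, however, matters.
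\item \emph{Time against energy.} Without discounting, the Pareto frontier for the $2\times2$ seed consists of two explicit segments. The least expected energy is $\frac{41}{5}UL+O(U)$, where $U$ is the binding energy. The policies of \cite[Theorem 2.3]{BdJ} spend at least $\frac{28}{3}UL+O(U)$ (Theorem \ref{thm:undisc}).
\end{itemize}

As in \cite{JBL,BdJ}, we verify the Bellman equations. To find their solution, we view the addition of a row as an affine map acting on the value, and compare two orders of growth through the commutator of these maps. This interchange argument is classical in scheduling; see \cite{KMS} for its form for compositions of affine maps. Here it has to be combined with three features of the model: a corner action can destroy a row, corners disappear once the cluster wraps around the torus, and clusters of width two lack a side action.

\subsection{Outline}
Section \ref{sec:model} defines the model and states the results, which are proved in Section \ref{sec:proof}. Section \ref{sec:concl} discusses what remains open.

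\section{Model and results}\label{sec:model}

\subsection{The Markov decision process}\label{sec:mdp}

Consider an MDP with a finite state space $S$, finite action sets $A(s)$, kernel $P$ and reward $r$. For a discount factor $\lambda\in(0,1)$, the value of a policy $\pi$ is
\[
v^\pi_\lambda(s)=\E^\pi_s\Big[\sum_{t\geq1}\lambda^{t-1}r(X_t,Y_t)\Big],
\]
where $X_t$ and $Y_t$ are the state and the action at epoch $t$. Let $v^*_\lambda$ be the supremum over all policies, including randomized and history--dependent ones. A policy is \emph{optimal} if it attains $v^*_\lambda$ in every state.

We use two standard facts \cite[Section 6.2]{Put}. First, $v^*_\lambda$ is the unique solution of the Bellman equations
\begin{equation}\label{eq:bellman}
v(s)=\max_{a\in A(s)}\Big\{r(s,a)+\lambda\sum_{s'\in S}P(s'|s,a)v(s')\Big\},\qquad s\in S.
\end{equation}
Second, let $A^*(s)$ be the set of maximizers in \eqref{eq:bellman} for $v=v^*_\lambda$. Then a stationary deterministic policy is optimal if and only if it selects an element of $A^*(s)$ in every state $s$. We call these elements the \emph{optimal actions}.

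\subsection{The auxiliary MDP}

We recall the model of \cite[Section 2.3]{BdJ}. Particles live on the $L\times L$ torus, and each pair of neighbouring particles contributes $-U<0$ to the energy. Throughout, $L\geq6$ and $n=L-4$. The state space is $\hat S=\{2,\dots,L-2,L\}^2$, where $(i,j)$ stands for a single cluster of size $i\times j$. The full box $(L,L)$ is absorbing.

The \emph{side actions} $b_1,b_2$ move a non--corner boundary particle one step outwards, at energy cost $3U$. The \emph{corner actions} $b_1',b_2'$ do the same with a corner particle, at cost $2U$. Actions with index $1$ attempt to increase $j$, and those with index $2$ attempt to increase $i$.

The model is invariant under the mirror symmetry that exchanges $i$ with $j$ and the index $1$ with $2$. We therefore describe only states with $i\geq j$, so that $b_2,b_2'$ lengthen the cluster and $b_1,b_1'$ widen it. We label \emph{rectangles} and \emph{strips} by
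\[
[k,m]=(L-2-k,\,L-2-m),\qquad \str m=(L,\,L-2-m),\qquad 0\leq k\leq m\leq n.
\]
Thus $[n,n]$ is the $2\times2$ seed. The following table lists the available actions and their outcomes. With the remaining probability the state does not change.
\begin{center}
\begin{tabular}{lll}
\toprule
State & Action & Next state (probability)\\
\midrule
$[k,m]$, $k\geq1$ & $b_2$, if $m<n$ & $[k-1,m]$ $(p)$\\
 & $b_2'$ & $[k-1,m]$ $(q)$\\
$[0,m]$ & $b_2$, if $m<n$ & $\str m$ $(\bar p)$\\
 & $b_2'$ & $\str m$ $(\bar q)$\\
$[k,m]$, $k<m$ & $b_1$ & $[k,m-1]$ $(p)$\\
 & $b_1'$ & $[k,m-1]$ $((1-\alpha)q)$, \ $[k+1,m-1]$ $(\alpha q)$\\
$\str m$, $m\geq1$ & $b_1$ & $\str{m-1}$ $(p)$\\
$\str 0$ & $b_1$ & $(L,L)$ $(\bar p)$\\
\bottomrule
\end{tabular}
\end{center}
The second outcome of $b_1'$ describes a bar sliding around a corner. If $m=k+1$, it is the mirror image of $[k,m]$. On a square, $b_1,b_1'$ are the mirror images of $b_2,b_2'$, and they are available or optimal exactly when the latter are. We assume
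\begin{equation}\label{eq:kernel}
0<q<p<1,\qquad 0<\bar q<\bar p<1,\qquad 0<\alpha<1.
\end{equation}
The kernel of \cite[(2.18)--(2.27)]{BdJ}, which we call the \emph{Kawasaki kernel}, is the case
\[
(p,\bar p,q,\bar q,\alpha)=\big(\tfrac57,\tfrac67,\tfrac12,\tfrac23,\tfrac13\big).
\]

We consider the rewards
\begin{equation}\label{eq:reward}
\hat r(s,a)=\begin{cases}R,&\text{if } s=(L,L),\\ -c_s,&\text{if $a$ is a side action},\\ -c_c,&\text{if $a$ is a corner action},\end{cases}
\qquad\text{with } R>\max\{-c_s,-c_c\}.
\end{equation}
The optimal actions will depend on $(R,c_s,c_c)$ only through the relative surcharge $\delta$ of a side action. We define it, together with the normalized optimal value $u$, by
\[
\delta=\frac{c_s-c_c}{R+c_c}\in(-1,\infty),\qquad u=\frac{(1-\lambda)v^*_\lambda+c_c}{R+c_c}.
\]
The time reward $\hat r_1$ of \cite{BdJ} has $(R,c_s,c_c)=(1,0,0)$ and $\delta=0$. The energy reward $\hat r_2$ has $(R,c_s,c_c)=(0,3U,2U)$ and $\delta=1/2$. The mixtures $R\hat r_1+\hat r_2$, $R\geq0$, have $\delta=U/(R+2U)$.

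\subsection{Main results}

Let $\theta(x)=\lambda x/(1-\lambda+\lambda x)$ be the mean discount over a geometric waiting time with success probability $x$. Put
\begin{gather*}
\sigma=\theta(p),\qquad\bar\sigma=\theta(\bar p),\qquad\gamma=\theta(q),\qquad\bar\gamma=\theta(\bar q),\\
\kappa_1=\theta((1-\alpha)q),\qquad \kappa_m=\kappa=\gamma(1-\alpha+\alpha\gamma)\quad(m\geq2).
\end{gather*}
We use the increasing maps
\[
f(x)=\sigma x-(1-\sigma)\delta,\qquad \bar f(x)=\bar\sigma x-(1-\bar\sigma)\delta,\qquad F(x)=\max\{f(x),\gamma x\},
\]
whose powers denote iterates, and the numbers
\[
\xi=\frac{(1-\sigma)\delta}{\sigma-\gamma},\qquad \delta_c=\frac{\lambda\bar p}{1-\lambda},\qquad h_m=(1+\delta)\bar\sigma\sigma^m-\delta,\qquad w_m=(1+\delta)\bar\sigma^2\sigma^m-\delta.
\]
Note that $h_0=\bar f(1)$, $h_{m+1}=f(h_m)$, $w_m=\bar f(h_m)$ and $w_{m+1}=f(w_m)$. Finally, let
\begin{equation}\label{eq:e}
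g_m=\max\{w_m,\bar\gamma h_m\},\qquad e_0=g_0,\qquad e_m=\max\{g_m,\kappa_me_{m-1}\}\quad(m\geq1),
\end{equation}
and
\[
M_s=\{m:e_m=w_m\},\quad M_c=\{m:e_m=\bar\gamma h_m\},\quad M_d=\{m\geq1:e_m=\kappa_me_{m-1}\}.
\]
These three sets cover $\{0,1,2,\dots\}$ and do not depend on $L$. They correspond to wrapping around the torus from a side, wrapping from a corner, and delaying the wrap.

\begin{thm}\label{thm:main}
Assume \eqref{eq:kernel} and \eqref{eq:reward}, and let $\lambda\in(0,1)$. On strips, $u\str m=h_m$. At the seed, both corner actions are optimal and $u[n,n]=\gamma u[n-1,n]$. At every other rectangle $[k,m]$ the following holds.
\begin{itemize}
\item[(i)] If $\delta\leq0$, then $u[k,m]=w_{k+m}$, and the optimal actions are the available side actions.
\item[(ii)] If $0<\delta<\delta_c$, then
\begin{equation}\label{eq:value}
u[k,m]=\begin{cases}F^k(e_m),&m<n,\\ \max\{\gamma^ke_n,\,F^k(f(e_{n-1}))\},&m=n.\end{cases}
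\end{equation}
Put $D_k=\min\{u[k,n-1]-\xi,\ f(u[k,n-1])-\gamma^ke_n\}$. An available action is optimal if and only if the corresponding condition below holds.
\begin{center}\small
\begin{tabular}{llll}
\toprule
Action & $k=0$ & $k\geq1$, $m<n$ & $k\geq1$, $m=n$\\
\midrule
$b_2$ & $m\in M_s$ & $u[k-1,m]\geq\xi$ & not available\\
$b_2'$ & $m\in M_c$ & $u[k-1,m]\leq\xi$ & $D_k\leq0$\\
$b_1$ $(k<m)$ & $m\in M_s$ & $m\in M_s$ and $u[k,m-1]\geq\xi$ & $D_k\geq0$\\
$b_1'$ $(k<m)$ & $m\in M_d$ & $m\in M_d$ and $m\geq k+2$ & $n\in M_d$ and $n\geq k+2$\\
\bottomrule
\end{tabular}
\end{center}
\item[(iii)] If $\delta=\delta_c$, then $u[k,m]=0$. If $k=0<m$, the only optimal action is $b_1'$. Otherwise, the optimal actions are $b_1'$ and $b_2'$.
\item[(iv)] If $\delta>\delta_c$, then $u[k,m]=\bar\gamma h_0(\gamma\kappa_1)^k\psi_{m-k}$, where
\[
\psi_0=1,\qquad\psi_1=\kappa_1,\qquad\psi_l=(1-\alpha)\gamma\psi_{l-1}+\alpha\gamma^2\kappa_1\psi_{l-2}\quad(l\geq2).
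\]
If $k<m$, the only optimal action is $b_1'$. On squares, the optimal actions are $b_1'$ and $b_2'$.
\end{itemize}
\end{thm}

The iterates in \eqref{eq:value} are explicit. We have $F^k(x)=\gamma^{k-l}f^l(x)$ with $f^l(x)=\sigma^l(x+\delta)-\delta$, where $l\leq k$ is the first index with $f^l(x)\leq\xi$, and $l=k$ if there is none. For the Kawasaki kernel, the recursion \eqref{eq:e} can be solved as well.

\begin{thm}\label{thm:thresholds}
Consider the Kawasaki kernel with $0<\delta<\delta_c$. Then $\xi=\frac{7(2-\lambda)}{3\lambda}\delta$. Put
\[
\bar\xi=\frac{7(3-\lambda)}{4\lambda}\delta,\qquad \zeta_1=\frac{7(3-2\lambda)}{8\lambda}\delta,\qquad \zeta_m=\frac{21(2-\lambda)^2}{\lambda(32-13\lambda)}\delta\quad(m\geq2),
\]
and let $m^*$ be the largest $m\geq1$ with $h_{m-1}\geq\zeta_m$, or $0$ if there is none. Then $e_m=g_m$ for $m\leq m^*$ and $e_m=g_{m^*}\kappa_{m^*+1}\cdots\kappa_m$ for $m>m^*$. Moreover,
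\[
M_s=\{m:h_m\geq\bar\xi\},\quad M_c=\{m\leq m^*:h_m\leq\bar\xi\},\quad M_d=\{m\geq1:h_{m-1}\leq\zeta_m\}.
\]
\end{thm}

We can now locate the two theorems of \cite{BdJ} in the phase diagram. The actions listed in \cite[Theorem 2.2]{BdJ}, restricted to those that are available, are the ones in case (i). The actions listed in \cite[Theorem 2.3]{BdJ} are the ones in case (iii).

\begin{thm}\label{thm:sharp}
Consider the Kawasaki kernel.
\begin{itemize}
\item[(a)] For a reward \eqref{eq:reward}, the optimal actions coincide with the available side actions at every rectangle other than $[n,n]$ if and only if
\begin{equation}\label{eq:side}
\frac{\delta}{1+\delta}<\bar\sigma^2\min\Big\{\frac29\sigma^n,\ \frac3{10}\sigma^{2n-1}\Big\}.
\end{equation}
\item[(b)] For the energy reward $\hat r_2$, the optimal actions are given by Theorem \ref{thm:main}(iv) if $\lambda<7/19$, and by Theorem \ref{thm:main}(iii) if $\lambda=7/19$. If $\lambda>7/19$, no side action is optimal at a rectangle, and
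\begin{align*}
b_2'\in A^*[k,m]&\iff k\geq1\text{ or }m\leq m^*,\\
b_1'\in A^*[k,m]&\iff h_{m-1}\leq\zeta_m\text{ and }(k=0\text{ or }m\geq k+2),\qquad\text{for }k<m.
\end{align*}
In particular, the characterization in \cite[Theorem 2.3]{BdJ} holds if and only if $\lambda=7/19$. For $\lambda>7(\sqrt{193}-3)/92\approx0.829$, none of the policies listed there is optimal.
\end{itemize}
\end{thm}

By (a), at fixed $\lambda$ the bonus $R$ in $R\hat r_1+\hat r_2$ must be exponentially large in $L$ before the energy can be ignored.

The discrepancy in (b) can be traced to the recursions in \cite[Section 3.2]{BdJ}, which omit the sliding outcome of $b_1'$ for $j<i$. It can be checked by hand at the state $(L-2,L-3)$ in the limit $\lambda\uparrow1$. Widening first, as prescribed in \cite{BdJ}, costs $6U+3U+\frac72U=12.5\,U$ on average. Wrapping at once with $b_2'$ costs $3U+\frac{21}5U+\frac72U=10.7\,U$.

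Our last result involves no discounting and allows all policies. Let $N_s$ and $N_c$ be the total numbers of side and corner actions. The filling time is $\tau=N_s+N_c$, and the energy spent is $\mathcal E=3UN_s+2UN_c$.

\begin{thm}\label{thm:undisc}
\leavevmode
\begin{itemize}
\item[(a)] Assume \eqref{eq:kernel}. From any initial state, a policy that takes a side action whenever one is available minimizes $\mathbb P(\tau>t)$ for all $t$ simultaneously.
\item[(b)] For the Kawasaki kernel, the initial state $[n,n]$ and every $\rho>1$,
\begin{equation}\label{eq:J}
\begin{aligned}
\inf_\pi\E^\pi[\rho N_s+N_c]={}&2+\tfrac76\rho+\min\{\tfrac76\rho,\tfrac32\}+\min\{\tfrac75\rho,3\}\\
&+(n-1)\big(\min\{\tfrac75\rho,2\}+\min\{\tfrac75\rho,\tfrac83\}\big).
\end{aligned}
\end{equation}
\item[(c)] For the same kernel and initial state, the Pareto--minimal values of $(\E^\pi\tau,\E^\pi\mathcal E/U)$ form the broken line with vertices
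\[
P_0=\big(\tfrac{14n}5+\tfrac{44}{15},\tfrac{42n}5+\tfrac{34}5\big),\quad
P_1=\big(\tfrac{14n}5+\tfrac{49}{15},\tfrac{42n}5+\tfrac{63}{10}\big),\quad
P_2=\big(\tfrac{17n}5+\tfrac83,\tfrac{41n}5+\tfrac{13}2\big).
\]
Every policy listed in \cite[Theorem 2.3]{BdJ} has $\E^\pi\mathcal E/U\geq\frac{28n}3+\frac{43}6$.
\end{itemize}
\end{thm}

The point $P_2$ is attained by growing a needle of width two from its corners until it wraps around the torus, and then thickening the resulting strip.

\section{Proof of the main results}\label{sec:proof}

\subsection{Preliminary lemmas}

The definition of $\theta$ gives $\kappa_1=(1-\alpha)\gamma/(1-\alpha\gamma)$, that is,
\begin{equation}\label{eq:k1}
\kappa_1=\gamma(1-\alpha+\alpha\kappa_1).
\end{equation}
Since $\theta$ is strictly increasing, $\kappa_1<\gamma$, and hence
\begin{equation}\label{eq:order}
0<\kappa_1<\kappa<\gamma<\sigma<1,\qquad 0<\bar\gamma<\bar\sigma<1.
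\end{equation}
The sequences $h_m$ and $w_m$ decrease strictly to $-\delta$, and $h_0=(1-\bar\sigma)(\delta_c-\delta)$.

We first remove the self--loops from the Bellman equations. Given a function $u$ on rectangles, define for the actions available at $[k,m]$
\begin{align*}
Q(b_2)&=\begin{cases}f(u[k-1,m]),&k\geq1,\\ \bar f(h_m)=w_m,&k=0,\end{cases}
&Q(b_2')&=\begin{cases}\gamma u[k-1,m],&k\geq1,\\ \bar\gamma h_m,&k=0.\end{cases}
\end{align*}
If $k<m$, define also
\[
Q(b_1)=f(u[k,m-1]),\qquad
Q(b_1')=\begin{cases}\kappa_1u[k,k],&m=k+1,\\ \gamma\big((1-\alpha)u[k,m-1]+\alpha u[k+1,m-1]\big),&m\geq k+2.\end{cases}
\]
On squares, put $Q(b_1)=Q(b_2)$ and $Q(b_1')=Q(b_2')$.

\begin{lem}\label{lem:ver}
Suppose that $u[k,m]=\max_aQ(a)$ at every rectangle. Extend $u$ by $u\str m=h_m$, $u(L,L)=1$ and mirror symmetry. Then $u$ is the normalized optimal value, and $A^*[k,m]=\{a:Q(a)=u[k,m]\}$.
\end{lem}

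\begin{proof}
The reward $\tilde r=(1-\lambda)(\hat r+c_c)/(R+c_c)$ has the same optimal actions as $\hat r$, and its optimal value is the normalized one. It equals $1-\lambda$ at $(L,L)$, $0$ for corner actions, and $-(1-\lambda)\delta$ for side actions. The Bellman equations for $\tilde r$ hold at $(L,L)$. They hold on strips because $h_0=\bar f(1)$ and $h_{m+1}=f(h_m)$.

At a rectangle $s$, let $\omega_a$ be the probability that the action $a$ leads to $s$ or to its mirror image. The table of transitions gives
\[
\tilde r(s,a)+\lambda\sum_{s'}P(s'|s,a)u(s')-u(s)=(1-\lambda\omega_a)\big(Q(a)-u(s)\big).
\]
Since $1-\lambda\omega_a>0$, the claim follows from the facts recalled in Section \ref{sec:mdp}.
\end{proof}

For the next two lemmas, let $\delta>0$. The basic interchange identity is
\begin{equation}\label{eq:comm}
tf(x)-f(tx)=(1-t)(1-\sigma)\delta>0,\qquad x\in\mathbb R,\ t\in(0,1).
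\end{equation}
It says that a cheap step should precede an expensive one. We also have
\begin{equation}\label{eq:xi}
f(x)-\gamma x=(\sigma-\gamma)(x-\xi),\qquad \xi>0.
\end{equation}
In particular, $x\leq\xi$ implies $F(x)=\gamma x<\xi$. It follows that, for $k\geq1$,
\begin{equation}\label{eq:iter}
x\leq\xi\ \Longrightarrow\ F^k(x)=\gamma^kx,\qquad\quad F^k(x)\geq\xi\ \Longrightarrow\ x>\xi\text{ and }F^k(x)=f^k(x).
\end{equation}

\begin{lem}\label{lem:inter}
For $k\geq1$ and $x\in\mathbb R$, we have $f(F^k(x))\leq F^k(f(x))$, with equality if and only if $F^k(x)\geq\xi$.
\end{lem}

\begin{proof}
If $F^k(x)\geq\xi$, then $f(x)=F(x)$ by \eqref{eq:iter}, and both sides equal $F^{k+1}(x)$.

Next, let $k=1$ and $F(x)<\xi$. If $F(x)=f(x)$, then $f(f(x))<F(f(x))$ by \eqref{eq:xi}. If $F(x)=\gamma x$, then $f(\gamma x)<\gamma f(x)\leq F(f(x))$ by \eqref{eq:comm}. This settles $k=1$.

For $k\geq2$, the case $k=1$, induction and the monotonicity of $F$ give
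\[
f(F^k(x))\leq F\big(f(F^{k-1}(x))\big)\leq F^k(f(x)).
\]
The first inequality is strict if $F^k(x)<\xi$.
\end{proof}

\begin{lem}\label{lem:edge}
Let $0<\delta<\delta_c$. Then $e_m>0$ for all $m$. For $m\geq1$, we have $f(e_{m-1})\leq e_m$, with equality if and only if $m\in M_s$.
\end{lem}

\begin{proof}
Positivity follows from $e_0\geq\bar\gamma h_0>0$ and $e_m\geq\kappa_me_{m-1}$. We prove the inequality by induction on $m$, distinguishing three cases. If $m-1\in M_s$, then $f(e_{m-1})=w_m\leq e_m$. If $m-1\in M_c$, then by \eqref{eq:comm},
\[
f(e_{m-1})=f(\bar\gamma h_{m-1})<\bar\gamma h_m\leq e_m.
\]
If $m-1\in M_d$, then $m\geq2$. By \eqref{eq:comm}, the induction hypothesis and $\kappa_{m-1}\leq\kappa_m$,
\[
f(e_{m-1})=f(\kappa_{m-1}e_{m-2})<\kappa_{m-1}f(e_{m-2})\leq\kappa_{m-1}e_{m-1}\leq\kappa_me_{m-1}\leq e_m.
\]
Equality can occur only in the first case, and it forces $e_m=w_m$. Conversely, if $m\in M_s$, then $e_m=f(w_{m-1})\leq f(e_{m-1})$.
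\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

In each case, let $u$ be the function in the statement. By Lemma \ref{lem:ver}, it suffices to show that $Q(a)\leq u[k,m]$, that equality holds exactly for the listed actions, and that at least one available action is listed. This is immediate at $[n,n]$. No other state leads to $[n,n]$, so we exclude it from now on.

\medskip\noindent\textbf{Proof of case (i).}
Since $-1<\delta\leq0$, all $h_m$ and $w_m$ are positive. For $x>0$ we have $f(x)\geq\sigma x>\gamma x$ and $\bar f(x)>\bar\gamma x$. A side action is available, and every side action has $Q=w_{k+m}$. The preceding inequalities give $Q(b_2')<w_{k+m}$. If $k<m$, then $\kappa_1<\gamma$ and $w_{k+m}<w_{k+m-1}$ give
\[
Q(b_1')<\gamma w_{k+m-1}<w_{k+m}.
\]

\medskip\noindent\textbf{Proof of case (ii).}
By Lemma \ref{lem:edge} and $F(x)\geq\gamma x$, both lines of \eqref{eq:value} satisfy
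\begin{equation}\label{eq:sandwich}
\max\{\gamma^ke_m,\,F^k(f(e_{m-1}))\}\leq u[k,m]\leq F^k(e_m),\qquad m\geq1.
\end{equation}
Moreover, $u$ is positive on rectangles, and $u[0,m]=e_m$ for all $m\leq n$.

\smallskip\noindent\emph{Step 1: the action $b_1'$ for $k<m$.}
If $m=1$, then $k=0$ and $Q(b_1')=\kappa_1e_0\leq e_1$, with equality if and only if $1\in M_d$. Now let $m\geq2$, and put
\[
x=e_{m-1},\qquad y=u[k,m-1]=F^k(x),\qquad G=\gamma\big((1-\alpha)y+\alpha F(y)\big).
\]
We claim that $G\leq u[k,m]$, with equality if and only if $m\in M_d$.

Suppose that $x>\xi$. Since $y>0$, we have $F(y)<y$. Hence, by \eqref{eq:sandwich},
\[
G<\gamma y\leq F^{k+1}(x)=F^k(f(x))\leq u[k,m].
\]
Also $m\notin M_d$, because $\kappa x<\gamma x<f(x)\leq e_m$.

Suppose that $x\leq\xi$. By \eqref{eq:iter} and \eqref{eq:sandwich},
\[
G=\gamma^k\kappa x\leq\gamma^ke_m\leq u[k,m].
\]
The first inequality is strict if $m\notin M_d$. If $m\in M_d$, then $e_m=\kappa x\leq\xi$, so $u[k,m]\leq F^k(e_m)=\gamma^ke_m=G$. This proves the claim.

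If $m\geq k+2$, then $u[k+1,m-1]=F(y)$ and $Q(b_1')=G$. If $m=k+1$, then $Q(b_1')=\kappa_1y<\kappa y\leq G$. This gives the last row of the table.

\smallskip\noindent\emph{Step 2: the other actions for $k=0$.}
We have $Q(b_2)=w_m$, $Q(b_2')=\bar\gamma h_m$ and, if $m\geq1$, $Q(b_1)=f(e_{m-1})$. By \eqref{eq:e} and Lemma \ref{lem:edge}, these are at most $e_m$, with equality as stated. Since $M_s,M_c,M_d$ cover all indices, some available action attains $e_m$. When $m=n\in M_s$, the action $b_1$ does so.

\smallskip\noindent\emph{Step 3: the other actions for $k\geq1$ and $m<n$.}
Here
\[
\max\{Q(b_2),Q(b_2')\}=F(u[k-1,m])=u[k,m],
\]
and \eqref{eq:xi} identifies the maximizers. If $k<m$, Lemmas \ref{lem:inter} and \ref{lem:edge} give
\[
Q(b_1)=f(F^k(e_{m-1}))\leq F^k(f(e_{m-1}))\leq F^k(e_m).
\]
The first inequality is an equality if and only if $u[k,m-1]\geq\xi$. Since $F$ is strictly increasing, the second is an equality if and only if $m\in M_s$.

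\smallskip\noindent\emph{Step 4: the other actions for $1\leq k<m=n$.}
Put $y=u[k,n-1]=F^k(e_{n-1})$ and $z=F^{k-1}(f(e_{n-1}))$. Then
\[
u[k,n]=\max\{\gamma^ke_n,F(z)\},\qquad Q(b_1)=f(y),\qquad Q(b_2')=\max\{\gamma^ke_n,\gamma z\}.
\]
By Lemma \ref{lem:inter}, $f(y)\leq F(z)$, with equality if and only if $y\geq\xi$. Hence $Q(b_1)\leq u[k,n]$, with equality if and only if $D_k\geq0$.

Clearly $Q(b_2')\leq u[k,n]$. This inequality is strict if and only if $F(z)>\gamma^ke_n$ and $z>\xi$. Now $z\leq y$, and \eqref{eq:iter} shows that $z=y$ when $y\geq\xi$. Thus $z>\xi$ is equivalent to $y>\xi$, and in that case $F(z)=f(y)$. So the inequality is strict if and only if $D_k>0$. Whatever the sign of $D_k$, one of $b_1,b_2'$ attains $u[k,n]$.

\medskip\noindent\textbf{Proof of case (iii).}
Here $h_0=0$ and $u=0$ on rectangles. Since $f(0)<0$ and $w_m\leq\bar f(0)<0$, every side action has $Q<0$. Every corner action has $Q=0$, except $b_2'$ at $[0,m]$ with $m\geq1$, for which $Q=\bar\gamma h_m<0$.

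\medskip\noindent\textbf{Proof of case (iv).}
Here $h_m\leq h_0<0$, and $u<0$ on rectangles. The recursion for $\psi$ says precisely that $Q(b_1')=u[k,m]$ for $k<m$. The ratios $\chi_l=\psi_l/\psi_{l-1}$ satisfy
\[
\chi_1=\kappa_1,\qquad\chi_l=\gamma\Big(1-\alpha+\alpha\frac{\gamma\kappa_1}{\chi_{l-1}}\Big).
\]
If $\kappa_1\leq\chi_{l-1}<\gamma$, then the fraction lies in $(\kappa_1,\gamma]$, and \eqref{eq:k1} gives $\kappa_1<\chi_l\leq\kappa$. By induction,
\begin{equation}\label{eq:ratio}
\kappa_1<\chi_l<\gamma\qquad\text{for all }l\geq2.
\end{equation}

For $k\geq1$ we have $u[k,m]=(\gamma\kappa_1/\chi_{m-k+1})\,u[k-1,m]$. Since $u<0$, \eqref{eq:ratio} gives $Q(b_2')\leq u[k,m]$, with equality if and only if $k=m$. The same conclusion holds for $k=0$, because
\[
\bar\gamma h_m\leq\bar\gamma h_0\leq\bar\gamma h_0\psi_m,
\]
with equality throughout if and only if $m=0$.

Finally, $f(x)<\gamma x$ and $\bar f(x)<\bar\gamma x$ for $x<0$. Hence $Q(b_2)<Q(b_2')$ whenever $b_2$ is available. For $k<m$,
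\[
Q(b_1)<\gamma u[k,m-1]<\chi_{m-k}\,u[k,m-1]=u[k,m].
\]
This completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:thresholds}}

For the Kawasaki kernel,
\begin{gather*}
\sigma=\frac{5\lambda}{7-2\lambda},\qquad\bar\sigma=\frac{6\lambda}{7-\lambda},\qquad\gamma=\frac\lambda{2-\lambda},\qquad\bar\gamma=\frac{2\lambda}{3-\lambda},\\
\kappa_1=\frac\lambda{3-2\lambda},\qquad\kappa=\frac{\lambda(4-\lambda)}{3(2-\lambda)^2}.
\end{gather*}
Substitution gives the stated value of $\xi$, as well as $\bar\xi=(1-\bar\sigma)\delta/(\bar\sigma-\bar\gamma)$ and $\zeta_m=(1-\sigma)\delta/(\sigma-\kappa_m)$. Therefore
\begin{equation}\label{eq:signs}
w_m-\bar\gamma h_m=(\bar\sigma-\bar\gamma)(h_m-\bar\xi),\qquad h_m-\kappa_mh_{m-1}=(\sigma-\kappa_m)(h_{m-1}-\zeta_m).
\end{equation}
By \eqref{eq:order} and $3(3-\lambda)>4(2-\lambda)$, we have $0<\zeta_1<\zeta_2=\zeta_3=\dots<\xi<\bar\xi$. We will also use
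\begin{equation}\label{eq:key}
\frac{\bar\gamma}{\bar\sigma}-\frac\kappa\gamma=\frac{7-\lambda}{3(3-\lambda)}-\frac{4-\lambda}{3(2-\lambda)}=\frac{2(1-\lambda)}{3(3-\lambda)(2-\lambda)}>0.
\end{equation}

We claim that $g_m-\kappa_mg_{m-1}$ has the same sign (positive, zero or negative) as $h_{m-1}-\zeta_m$. If $h_{m-1}\leq\bar\xi$, then $g_m-\kappa_mg_{m-1}=\bar\gamma(h_m-\kappa_mh_{m-1})$, and the claim follows from \eqref{eq:signs}. If $h_{m-1}>\bar\xi$, then $h_{m-1}>\xi>\zeta_m$, and $h_m>\gamma h_{m-1}$ by \eqref{eq:xi}. Using \eqref{eq:key}, we get
\[
g_m\geq\bar\gamma h_m>\bar\gamma\gamma h_{m-1}>\kappa\bar\sigma h_{m-1}>\kappa_m\bar f(h_{m-1})=\kappa_mg_{m-1}.
\]
So both quantities are positive, and the claim is proved.

The sequence $h_{m-1}-\zeta_m$ is strictly decreasing and eventually negative. For $1\leq m\leq m^*$, the claim gives $g_m\geq\kappa_mg_{m-1}$, so $e_m=g_m$ by induction. Such an $m$ belongs to $M_d$ if and only if $h_{m-1}=\zeta_m$. For $m>m^*$, we have $g_m<\kappa_mg_{m-1}\leq\kappa_me_{m-1}$, so $m$ belongs to $M_d$ only. This proves the formulas for $e_m$ and $M_d$. Those for $M_s$ and $M_c$ follow from \eqref{eq:signs}, since $h_m\geq\bar\xi$ implies $m\leq m^*$. \qed

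\subsection{Proof of Theorem \ref{thm:sharp}}
\leavevmode

\smallskip\noindent\textbf{Proof of part (a).}
If $\delta\leq0$, then \eqref{eq:side} holds and Theorem \ref{thm:main}(i) applies. Let $\delta>0$, with $\bar\xi$ as in Theorem \ref{thm:thresholds}. Since $\bar\xi+\delta=9\delta/(2\bar\sigma)$ and $\xi+\delta=10\delta/(3\sigma)$, condition \eqref{eq:side} is equivalent to
\begin{equation}\label{eq:side2}
h_n>\bar\xi\qquad\text{and}\qquad w_{2n-2}>\xi.
\end{equation}
If $h_n>\bar\xi$, then $h_0>0$, so $\delta<\delta_c$. In that case Theorem \ref{thm:thresholds} shows that every $m\leq n$ belongs to $M_s$ only, so that $e_m=w_m$.

Assume \eqref{eq:side2}. Then $w_l>\xi$, and hence $F(w_l)=w_{l+1}>\gamma w_l$, for all $l\leq2n-2$. Thus $u[k,m]=w_{k+m}>\xi$ for $m<n$, and
\[
D_k=\min\{w_{n-1+k}-\xi,\ w_{n+k}-\gamma^kw_n\}>0,\qquad1\leq k<n.
\]
The table in Theorem \ref{thm:main}(ii) then selects exactly the available side actions.

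Conversely, assume that these are the optimal actions. Cases (iii) and (iv) of Theorem \ref{thm:main} are excluded, so $\delta<\delta_c$. The state $[0,n]$ gives $n\in M_s\setminus M_c$, so $h_n>\bar\xi$ by \eqref{eq:signs}. The state $[n-1,n]$ gives $D_{n-1}>0$, so $F^{n-1}(w_{n-1})>\xi$. By \eqref{eq:iter}, the left--hand side equals $w_{2n-2}$.

\medskip\noindent\textbf{Proof of part (b).}
For $\delta=1/2$ we have $h_0=(19\lambda-7)/(14-2\lambda)$. So cases (iv), (iii) and (ii) of Theorem \ref{thm:main} correspond to $\lambda<7/19$, $\lambda=7/19$ and $\lambda>7/19$. In case (ii), $u\leq1<7/6<\xi<\bar\xi$. Hence $M_s=\emptyset$ and $D_k<0$, and the table reduces to the stated conditions.

At the state $[1,2]$, the only optimal action is $b_1'$ if $\lambda<7/19$, and $b_2'$ if $\lambda>7/19$. Both are listed in \cite[Theorem 2.3]{BdJ}, so that characterization fails for $\lambda\neq7/19$.

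Finally, every policy listed there takes $b_1'$ at $[0,1]$. This action is not optimal if $h_0>\zeta_1$, that is, if $46\lambda^2+21\lambda-49>0$. The positive root of this polynomial is $7(\sqrt{193}-3)/92$. \qed

\subsection{Proof of Theorem \ref{thm:undisc}}
\leavevmode

\smallskip\noindent\textbf{Proof of part (a).}
From $[n,n]$, every policy reaches $[n-1,n]$ or its mirror image after a geometric time with parameter $q$. We may therefore start from $[k,m]\neq[n,n]$ or from a strip.

Call an action \emph{wrapping} if it attempts to increase a side from $L-2$ to $L$, and \emph{ordinary} otherwise. Take two independent sequences $(Z_l)$ and $(\bar Z_l)$ of independent uniform variables on $[0,1]$. Let the $l$th ordinary action change the state if $Z_l\leq p$ for a side action, and if $Z_l\leq q$ for a corner action. Treat the $l$th wrapping action in the same way with $\bar Z_l,\bar p,\bar q$, and decide slides by independent coins. This realizes the process under any policy.

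An ordinary success lowers $k+m$ (or $m$, on a strip) by at most one, and the passage from $[0,m]$ to $\str m$ leaves it unchanged. From $[k,m]$, one therefore needs at least $k+m$ ordinary successes and two wrapping successes. Hence $\tau\geq T+\bar T$, where $T$ is the index of the $(k+m)$th variable with $Z_l\leq p$ (with $T=0$ if $k+m=0$), and $\bar T$ is the index of the second variable with $\bar Z_l\leq\bar p$. A policy that uses only side actions has $\tau=T+\bar T$. From $\str m$ the argument is the same, with $m$ ordinary successes and one wrapping success.

\medskip\noindent\textbf{Proof of part (b).}
We let $\varepsilon=1-\lambda\downarrow0$, as is done for hitting times in \cite[Theorem 1]{JSC}. Take $(R,c_s,c_c)=(0,\rho,1)$, so that $\delta=\rho-1$ and $-v^*_\lambda=(1-u)/\varepsilon$.

The sum $i+j$ never decreases, and before absorption each action increases it with probability at least $1/3$. Thus $\E^\pi\tau^2$ is bounded uniformly in $\pi$. The expected discounted and undiscounted costs differ by at most $\rho\varepsilon\E^\pi\tau^2$. So the infimum in \eqref{eq:J} equals $\lim_{\varepsilon\downarrow0}(1-u[n,n])/\varepsilon$.

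For small $\varepsilon$, case (ii) of Theorem \ref{thm:main} applies. Consider the maps $f,\bar f$ and the multiplications by $\gamma,\bar\gamma,\kappa_1,\kappa$. Since $\theta(x)=1-\varepsilon/x+O(\varepsilon^2)$, they send $1-\varepsilon y+O(\varepsilon^2)$ to $1-\varepsilon(y+c)+O(\varepsilon^2)$, with
\[
c=\tfrac75\rho,\quad\tfrac76\rho,\quad2,\quad\tfrac32,\quad3,\quad\tfrac83,
\]
respectively. Put $a_1=3$ and $a_m=8/3$ for $m\geq2$. By \eqref{eq:e}, $e_m=1-\varepsilon C_m+O(\varepsilon^2)$, where
\[
C_0=\tfrac76\rho+\min\{\tfrac76\rho,\tfrac32\},\qquad C_m=\min\{C_0+\tfrac75\rho m,\ C_{m-1}+a_m\}.
\]
Lemma \ref{lem:edge} gives $C_m\leq C_{m-1}+\frac75\rho\leq C_0+\frac75\rho m$. Hence $C_m=C_{m-1}+\min\{\frac75\rho,a_m\}$. By \eqref{eq:value}, the required limit is
\[
2+\min\Big\{2(n-1)+C_n,\ (n-1)\min\{\tfrac75\rho,2\}+\tfrac75\rho+C_{n-1}\Big\}.
\]
We have $C_n\leq\frac75\rho+C_{n-1}$, with equality if $\frac75\rho\leq2$. So the limit equals $2+(n-1)\min\{\frac75\rho,2\}+C_n$, which is \eqref{eq:J}.

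\medskip\noindent\textbf{Proof of part (c).}
Consider three policies. The policy $\pi_0$ takes side actions whenever possible. The policy $\pi_1$ leaves the seed, reaches $[0,0]$ by side actions, and wraps from a corner. The policy $\pi_2$ takes $b_2'$ at every rectangle. Their values of $(\E N_s,\E N_c)$ are
\[
\big(\tfrac75(2n-1)+\tfrac73,\,2\big),\qquad\big(\tfrac75(2n-1)+\tfrac76,\,\tfrac72\big),\qquad\big(\tfrac75n+\tfrac76,\,2n+\tfrac32\big).
\]
They yield $P_0,P_1,P_2$, and an initial coin toss between consecutive policies yields the two segments.

By \eqref{eq:J}, the policies $\pi_0,\pi_1$ minimize $\E[\rho N_s+N_c]$ for $\rho=9/7$. The policies $\pi_1,\pi_2$ do so for $\rho=10/7$, and $\pi_2$ does so for $\rho=3/2$. Since $\mathcal E/U+t\tau=(3+t)N_s+(2+t)N_c$, they minimize $\E[\mathcal E/U+t\tau]$ for $t=\frac32$, $\frac13$ and $0$, respectively. By (a), $\pi_0$ minimizes $\E\tau$. Every attainable pair therefore lies in the intersection of the four corresponding half--planes. The minimal points of this intersection form the broken line $P_0P_1P_2$.

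A policy listed in \cite[Theorem 2.3]{BdJ} takes side actions only at $\str0$ or its mirror image, so $\E N_s=7/6$. Then \eqref{eq:J} with $\rho=3$ gives $\E N_c\geq\frac{14n}3+\frac{11}6$. Hence $\E\mathcal E/U\geq\frac{28n}3+\frac{43}6$. \qed

\section{Conclusions and future work}\label{sec:concl}

We solved the auxiliary MDP for all kernels \eqref{eq:kernel} and rewards \eqref{eq:reward}. The reward determines the shape of the growing cluster as well as the choice between sides and corners. For $\delta>\delta_c$, the controller prefers to postpone the unavoidable side actions at the end. A square seed then passes through squares and quasi--squares, the shapes of uncontrolled nucleation \cite{dHOS}. Without discounting, for the Kawasaki kernel and the $2\times2$ seed, the least energy is spent by a needle that wraps around the torus.

Our proofs use the mirror symmetry and the presence of a single cluster. Anisotropic binding energies would break the first, so that the direction of wrapping becomes part of the problem. Several clusters, as in \cite{JSC}, would require a description of coalescence. The periodic boundary also plays a role, since wrapping removes the corners, and we make no claim about a box with open boundary. Finally, it remains open to estimate how far the policies found here are from optimal for the particle system at positive temperature.

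\end{document}
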